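\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Live}{\operatorname{Live}}
\newcommand{\piv}{\operatorname{piv}}
\newcommand{\pay}{\operatorname{pay}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\RN}{R_{\mathrm{NE}}}

\begin{document}
\title{Blockchain Participation Games with Free Entry and Rare Faults: The Price of Robust Liveness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Price of Robust Liveness}
\institute{}
\maketitle

\begin{abstract}
In a blockchain participation game, users pay to prepare before random selection, and the protocol can fund rewards only if a quorum forms. We ask what budget keeps some equilibrium live when faults are rare and users have private information about them. For simultaneous free entry, modeled by a Poisson population with finitely many roles, we determine the critical budget of every monotone task over all mechanisms with messages and bounded penalties. Above it, a weighted Shapley rule in which users choose their own weights remains live. Below it, one environment with an arbitrarily small fault rate makes all-abstention the only equilibrium of every mechanism. Without public value, the critical budget is at most $e$ times the budget needed for a live Nash equilibrium, and the ratio tends to $e$ as quorums grow with the roles fixed. For threshold tasks, equal splitting gives the best liveness guarantee at every noncritical budget. For a large fixed cohort with homogeneous selection and no public value, we give necessary and sufficient budgets within a factor $4/e$ of each other. At a two-thirds quorum they are $2.32$ and $2.47$ times the cost of full contribution.
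\end{abstract}

\section{Introduction}

A committee-based blockchain advances only when enough users have prepared, and it can fund their rewards only when it advances. Participation games model this dependence with costly entry, random selection, and a quorum~\cite{chaidos}. Zhang~\cite{zhang} studies the version in which preparation is sunk before selection and finds the cheapest registration and contribution rewards that make full contribution a Nash equilibrium. With homogeneous selection and no public value, these rewards just reimburse costs. Whenever two or more votes are needed, all-abstention is an equilibrium too. The Nash conditions do not say which outcome will occur, so they leave open how much a protocol has to pay to stay live.

We apply the robustness test of Kajii and Morris~\cite{kajii}. Users are occasionally faulty, and each has private information about how widespread the faults are. A user who suspects faults may stay out, and so may a user who suspects that suspicion. A reward mechanism is \emph{robustly live} if, whenever faults are sufficiently rare, some equilibrium has success probability bounded away from zero. The test grants the designer the best equilibrium, so a failure cannot be repaired by equilibrium selection.

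The designer has many instruments. A protocol could ask users how confident they are, pay more to the hesitant, collect deposits, or arrange bets on turnout. Such devices are usually very powerful when information is correlated~\cite{cremer}. We determine what they can achieve when participation is voluntary, users act simultaneously, and the protocol supplies at most $R$ per successful round.

\paragraph{Contributions.}
\emph{Critical budget.} Under free entry, every monotone task has a critical budget $R^*$, given by a variational formula. Above $R^*$, a weighted Shapley rule that knows nothing about users' information is robustly live. Below $R^*$, a single environment with an arbitrarily small fault rate forces all-abstention under every mechanism, including mechanisms tailored to that environment. The task need not have complementarities (Section~\ref{sec:critical}).

\emph{Price of robustness.} Without public value, $R^*$ is at most $e$ times the budget needed under complete information. With the roles fixed, the ratio tends to $e$ along every sequence of tasks whose cheapest quorum cost diverges. In that limit, the guaranteed success probability jumps from zero to one (Section~\ref{sec:price}).

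\emph{Reward design.} When the task needs any $k\geq2$ votes, splitting the budget equally among voters is optimal at every budget other than $R^*$. This allows heterogeneous selection and public value. Without public value, $R^*$ lies between $e(k-1)$ and $ek$ times the least cost of an expected vote (Section~\ref{sec:threshold}).

\emph{Fixed cohorts.} For the fixed population of~\cite{zhang}, with many users, homogeneous selection, and no public value, we obtain bounds that differ by a factor of at most $4/e$. They imply that the minimum-outlay schemes of~\cite{zhang} are not robustly live when the quorum is a fixed fraction $\kappa\in[1/2,1)$ of the expected committee (Section~\ref{sec:cohort}). We do not obtain the exact constant in this model.

All proofs are in Appendix~\ref{app:proofs}.

\paragraph{Related work.}
Chaidos et al.~\cite{chaidos} introduce participation games and argue against all-abstention through coalitional deviations. Georganas et al.~\cite{airdrop} find the reward at which logit dynamics select participation under a uniform airdrop. Bahrani et al.~\cite{bahrani} optimize the procurement of one proof when some provers deviate arbitrarily from a prescribed equilibrium. Marsh and Ranchal-Pedrosa~\cite{marsh} compute the budget that deters coalitions from delaying a threshold task. Our concern is the response of rational users to their beliefs about faults.

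Contagion through higher-order beliefs originates in~\cite{carlsson,rubinstein}, and Goldstein and Pauzner~\cite{goldstein} treat a game with only one-sided complementarities. Ui~\cite{ui} establishes robustness of potential maximizers, and our positive results adapt his argument. We also use the random-order description of weighted Shapley values~\cite{kalai} and their potential~\cite{hart,monderer}. The closest converse is due to Oyama and Takahashi~\cite{oyama}, who characterize robust equilibria of generic binary-action supermodular games. These results concern a given game. Our converse covers at once all games that a budget can induce, and these need not be binary, supermodular, or potential games.

Contracts against coordination failure are studied under unique implementation~\cite{hkw,hlr,winter} and within given global games~\cite{luo,sakovics,shen}. Pei and Strulovici~\cite{pei} design mechanisms for costly information acquisition that pass the Kajii--Morris test, without a budget cap. The method of certifying a mechanism by one unfavorable information structure, in which local incentive constraints can be summed, follows Brooks and Du~\cite{bdpublic,bd}. They study uncertainty about values and guarantees across all equilibria. Here costs and values are known, and the lower bound comes from rare faults.

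\section{The Model}
\label{sec:model}

We keep the actions and timing of~\cite{zhang}, and allow general tasks, general rewards, and private information. Entry is free until Section~\ref{sec:cohort}.

\paragraph{Roles and tasks.}
Each user has a role $h\in\{1,\dots,d\}$. Users are risk neutral and simultaneously choose abstention at no cost, bare registration at cost $\alpha_h>0$, or contribution commitment at cost $\alpha_h+\beta_h$, where $\beta_h\geq0$. Each contributor is then selected independently with probability $q_h\in(0,1]$. A selected contributor is a \emph{voter}. One expected vote of role $h$ costs
\[
c_h:=(\alpha_h+\beta_h)/q_h .
\]
Let $X\in\mathbb N^d$ count votes by role. A \emph{task} is a nondecreasing, nonconstant function $S:\mathbb N^d\to\{0,1\}$. The round succeeds when $S(X)=1$, and every user then receives public value $v\geq0$. We write $|x|$ for the sum of the coordinates of $x$, and $\one_h$ for the $h$th unit vector.

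The \emph{threshold task} succeeds when $|x|\geq k$. Its roles represent heterogeneous selection probabilities and costs. Other tasks include stake-weighted quorums and protocols that need a proposer together with quorums in several committees.

\paragraph{Mechanisms and budgets.}
A mechanism has a countable message set. An \emph{entry} $z$ consists of a role, a choice between bare registration and commitment, and a message. A \emph{profile} $Z$ is a finite multiset of entries, and $P(Z)$ is its success probability. The mechanism specifies the expected payment $\pay(z,Z)$ to entry $z$ when the other entries form $Z$. Payments may be negative, but are bounded below. Abstainers neither pay nor are paid. The mechanism has \emph{budget} $R\geq0$ if
\begin{equation}\label{eq:budget}
\sum_{z\in Z}\pay(z,Z-z)\;\leq\;R\,P(Z)\qquad\text{for every profile }Z.
\end{equation}
This holds whenever net payments are at most $R$ on success and at most zero on failure. It permits lotteries, slashing of deposits, and bets among entrants. The gain from entering rather than abstaining is
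\[
g(z,Z):=\pay(z,Z)+v\,[P(Z+z)-P(Z)]-\cost(z).
\]

\paragraph{Environments.}
An \emph{environment} has a random state $\omega$ and countably many types $\tau$, each belonging to one role. Given $\omega$, users draw types independently, and a user of the relevant role has type $\tau$ with probability $\ell_\tau(\omega)$. Users observe only their own types. We assume $\mu_\tau:=\E\,\ell_\tau>0$. If there are infinitely many types, we also require
\begin{equation}\label{eq:tail}
\ell_\tau(\omega)/\mu_\tau\to0\quad\text{along an enumeration of the types, for every }\omega.
\end{equation}
This condition is used only for equilibrium existence. Some types are \emph{faulty} and must abstain. The \emph{fault rate} is the largest, over roles, of the ex ante probability that a user is faulty. \emph{Complete information} is the environment with one state, one type per role, and no faults.

\paragraph{Free-entry equilibrium.}
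We use the Poisson model of a large population (cf.~\cite{myerson}). A strategy assigns a rate $\sigma_{\tau,z}\geq0$ to each nonfaulty type and each entry of its role, with $\sum_{\tau,z}\mu_\tau\sigma_{\tau,z}<\infty$. It describes the limit in which each of $n\to\infty$ users per role chooses $z$ with probability $\sigma_{\tau,z}/n$ when of type $\tau$. Given $\omega$, the multiplicities in $Z$ are independent Poisson variables with means $n_z(\omega):=\sum_\tau\sigma_{\tau,z}\ell_\tau(\omega)$. An entrant faces this same law of other entries. Put $G_z(\omega):=\E[g(z,Z)\mid\omega]$. The strategy is an \emph{equilibrium} if, for every nonfaulty $\tau$ and every entry $z$ of its role,
\begin{equation}\label{eq:eq}
\E[\ell_\tau G_z]\leq0,\qquad\text{with equality when }\sigma_{\tau,z}>0.
\end{equation}

\begin{definition}[Liveness guarantee]\label{def:live}
The guarantee of a mechanism $M$ is
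\[
\Live(M):=\lim_{\varepsilon\downarrow0}\ \inf_{\substack{\text{environments with}\\ \text{fault rate}\,\leq\,\varepsilon}}\ \sup_{\text{equilibria}}\ \Pr[\text{success}],
\]
where an empty supremum is zero. We call $M$ \emph{robustly live} if $\Live(M)>0$.
\end{definition}

\paragraph{Aggregate gains.}
Let $\piv(x):=\sum_{h:x_h>0}x_h[S(x)-S(x-\one_h)]$ count the pivotal votes, and let $y(x):=R\,S(x)+v\piv(x)$. When $X$ has independent Poisson coordinates with mean vector $\lambda$, define
\[
F(\lambda):=\E\,S(X),\qquad Y(\lambda):=\E\,y(X),\qquad D(\lambda):=Y(\lambda)-c\cdot\lambda .
\]
Under any strategy, the votes in state $\omega$ have this law for some $\lambda(\omega)$.

\begin{lemma}[Aggregate gain bound]\label{lem:gain}
There is a constant $K$ with $\piv\leq KS$. The function $D$ has a bounded continuous gradient, and $D(0)=0$. For every mechanism with budget $R$ and every strategy, almost surely,
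\begin{equation}\label{eq:gain}
\sum_z n_z(\omega)G_z(\omega)\;\leq\;D(\lambda(\omega))-\sum_{z\ \mathrm{bare}}n_z(\omega)\cost(z).
\end{equation}
In particular, every complete-information equilibrium has $D(\lambda)\geq0$.
\end{lemma}

\section{The Critical Budget}
\label{sec:critical}

Complete information imposes a break-even condition at one level of turnout. Robustness imposes it along a path on which turnout decays to zero. A \emph{weight profile} $m$ assigns masses $m_{h,w}\geq0$ to finitely many pairs of a role $h$ and a weight $w>0$. Its decay path and its potential are
\[
\lambda^m_h(t):=\sum_w m_{h,w}\,e^{-wt},\qquad \Psi(m):=\int_0^\infty D(\lambda^m(t))\,dt .
\]
Define
\begin{equation}\label{eq:rho}
\rho(R):=\sup_{m\neq0}\frac{\int_0^\infty Y(\lambda^m(t))\,dt}{\int_0^\infty c\cdot\lambda^m(t)\,dt},
\qquad R^*:=\inf\{R\geq0:\rho(R)>1\}.
\end{equation}

\subsection{Shapley rewards with self-selected weights}

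Fix a finite menu $W\subset(0,\infty)$. In the mechanism $\Sh_W$, each entrant announces a weight in $W$. After selection, the protocol gives each voter an independent exponential lifetime whose rate is the announced weight. Let $X^{(i)}$ count, by role, the voters who live at least as long as voter $i$, including $i$. If $i$ has role $h$, the payment to $i$ is
\begin{equation}\label{eq:shapley}
y(X^{(i)})-y(X^{(i)}-\one_h)-v\,[S(X)-S(X-\one_h)].
\end{equation}
Nonvoters receive nothing. The payments telescope to $R\,S(X)$, and each of them vanishes on failure. When $v=0$, the whole budget goes to the voter whose expiry ends the quorum. Averaging over lifetimes then gives $R$ times the weighted Shapley value of the task.

\begin{proposition}[Guarantee of Shapley rewards]\label{prop:shapley}
Let $A_W$ be the set of maximizers of $\Psi$ among profiles with weights in $W$. This set is nonempty and compact, and
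\[
\Live(\Sh_W)\;\geq\;\min_{m\in A_W}F(\lambda^m(0)).
\]
\end{proposition}

\subsection{A matching bound for all mechanisms}

\begin{theorem}[Critical-budget theorem]\label{thm:main}
Under free entry, fix any roles, any task, and any $v\geq0$.
\begin{itemize}
\item[(a)] If $R>R^*$, then $\Sh_W$ is robustly live for some finite menu $W$.
\item[(b)] If $0\leq R<R^*$, then for every $\varepsilon>0$ there is an environment with fault rate at most $\varepsilon$ in which all-abstention is the unique equilibrium of every mechanism with budget $R$.
\end{itemize}
\end{theorem}

The environment in (b) has a state $\theta\in(0,1)$, which measures the severity of a disturbance. Its density is $\delta\theta^{\delta-1}$ for a small $\delta>0$. Users of every role observe a negative binomial signal $j\in\{0,1,\dots\}$ with shape $s\in(0,1]$:
\begin{equation}\label{eq:env}
\ell_j(\theta)=\gamma_j\,\theta^s(1-\theta)^j,\qquad \gamma_j:=\frac{s(s+1)\cdots(s+j-1)}{j!}.
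\end{equation}
Higher signals are better news. Signals below a cutoff $J$ are faulty.

The proof uses two properties of \eqref{eq:env}. First, the likelihoods of adjacent signals differ by a factor proportional to $1-\theta$. If type $j$ breaks even on an entry and type $j+1$ cannot profit by copying it, then that entry has nonnegative gain when states are reweighted by $\theta$. The reweighting is the same for all types and entries, so we can sum these constraints and eliminate the mechanism through \eqref{eq:gain}. Second, for small $s$, each likelihood is close to a decaying exponential in a suitable coordinate. Whichever types enter, turnout as a function of the state is therefore close to one of the paths in \eqref{eq:rho}. No monotonicity of strategies is needed.

\section{The Price of Robustness}
\label{sec:price}

Let $\RN$ be the infimum of the budgets for which some mechanism has a complete-information equilibrium with positive success probability. Let
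\[
Q:=\min\{c\cdot x:S(x)=1\}
\]
be the cost of a cheapest quorum.

\begin{theorem}[Price of robust liveness]\label{thm:price}
Assume free entry and $v=0$.
\begin{itemize}
\item[(a)] Every task satisfies $\RN\leq R^*\leq e\RN$.
\item[(b)] Fix the roles and their parameters. Along every sequence of tasks with $Q\to\infty$, we have $\RN/Q\to1$ and $R^*/Q\to e$.
\item[(c)] Along such a sequence, if $R=bQ$ for a fixed $b>e$, the unweighted Shapley rule satisfies $\Live(\Sh_{\{1\}})\to1$.
\end{itemize}
\end{theorem}

The constant comes from the inequality $te^{-wt}\leq1/(ew)$. A decay path that stays above the quorum cost for one unit of time has total cost at least $eQ$. Equality holds for the path that starts at $e$ times a cheapest quorum and decays at rate one.

\begin{example}
Suppose a round needs one proposer and $k$ votes from each of two committees, so that $Q=c_1+k(c_2+c_3)$. Let $v=0$ and let $k$ be large. A budget of $1.01Q$ supports a live equilibrium under complete information. With $2.71Q$, no mechanism is robustly live. With $2.72Q$, Shapley rewards guarantee a success probability close to one.
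\end{example}

\section{Optimal Rewards for Threshold Tasks}
\label{sec:threshold}

For threshold tasks we can identify the best guarantee as well as the critical budget. \emph{Pot splitting} pays $R/|X|$ to each voter on success, and pays nothing else. Put
\[
\underline c:=\min_h c_h,\qquad F_k(u):=\Pr[\mathrm{Poisson}(u)\geq k],\qquad H_k(u):=\int_0^u\frac{F_k(x)}{x}\,dx,
\]
and write $x^+:=\max\{x,0\}$.

\begin{theorem}[Optimality of pot splitting]\label{thm:threshold}
Consider the threshold task with $k\geq2$ under free entry, with any roles and any $v\geq0$. Then
\begin{equation}\label{eq:Rstar}
R^*=\Big(\inf_{u>0}\frac{\underline c\,u-vF_k(u)}{H_k(u)}\Big)^{+}.
\end{equation}
For $R>R^*$, let $u_R$ be the largest solution of $RF_k(u)+vuF_k'(u)=\underline c\,u$. The maximum of $\Live(M)$ over all mechanisms with budget $R$ is $F_k(u_R)$, and pot splitting attains it. When $v=0$,
\[
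e(k-1)\,\underline c\;\leq\;R^*\;\leq\;ek\,\underline c .
\]
\end{theorem}

The proof shows that $F_k(u_R)$ is also the highest equilibrium success probability under complete information. Robustness thus costs nothing once the budget exceeds $R^*$, while every mechanism has guarantee zero below $R^*$. In neither range do registration rewards, messages, or deposits improve on pot splitting.

\section{Fixed Cohorts}
\label{sec:cohort}

We return to the population of~\cite{zhang}: $n$ users with common parameters $q,\alpha,\beta$ and a threshold $k$. We take $v=0$. Payments may now depend on identities as well as on actions and messages. They are still bounded below, vanish for abstainers, and satisfy \eqref{eq:budget}. An environment is any distribution over a countable set of type profiles, with some types faulty. Its fault rate is the largest probability that a given user is faulty. Definition~\ref{def:live} applies with Bayes--Nash equilibria.

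Users can now earn rents, so the zero-profit step of Theorem~\ref{thm:main} is unavailable. With geometric signals, which are the case $s=1$ of \eqref{eq:env}, the rents telescope and a weaker bound follows. For $\kappa\in(0,1)$, define
\begin{align*}
U(\kappa)&:=\begin{cases}e\kappa,&\kappa\leq1/e,\\ 1/\ln(1/\kappa),&\kappa\geq1/e,\end{cases}\\
L(\kappa)&:=\sup_{\nu>0}\Big\{\nu\kappa-\int_0^\infty(\nu e^{-x}-x^{-2})^+\,dx\Big\}.
\end{align*}

\begin{theorem}[Large fixed cohorts]\label{thm:cohort}
Fix $q,\alpha,\beta$ and $b>0$, and let $v=0$. Let $n\to\infty$ with $k/(nq)\to\kappa\in(0,1)$ and $R=bn(\alpha+\beta)$.
\begin{itemize}
\item[(a)] If $b>U(\kappa)$, the guarantee of pot splitting tends to one. If also $b>1$, then for each large $n$, every environment with fault rate $\varepsilon$ has an equilibrium in which all users commit with probability $1-O_n(\varepsilon)$.
\item[(b)] If $b<L(\kappa)$, then for all large $n$ and every $\varepsilon>0$, there is an environment with fault rate at most $\varepsilon$ in which all-abstention is the unique equilibrium of every mechanism with budget $R$.
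\item[(c)] For every $\kappa$, $L(\kappa)\geq(e/4)\,U(\kappa)$. For $\kappa\geq1/e$, $L(\kappa)\geq U(\kappa)-1/4$. Moreover, $L(2/3)>2.32$ and $U(2/3)<2.47$.
\end{itemize}
\end{theorem}

The schemes of~\cite{zhang} pay, on success, $r_1\geq0$ to each registrant and a further $r_2\geq0$ to each voter. For $v=0$, the minimum-outlay schemes found there have expected outlay $n(\alpha+\beta)$ at full contribution.

\begin{corollary}[Fragility of cost reimbursement]\label{cor:fragile}
In the setting of Theorem~\ref{thm:cohort}, let $\kappa\geq1/2$. For all large $n$, no scheme $(r_1,r_2)$ with expected outlay $n(\alpha+\beta)$ at full contribution is robustly live.
\end{corollary}

Full contribution is a strong equilibrium under the minimum-outlay schemes~\cite{zhang}. Stability against coalitions therefore does not imply stability against rare faults.

\section{Conclusion}

Under free entry and simultaneous commitment, one formula separates the budgets that admit a robustly live mechanism from those at which every mechanism can unravel. Weighted Shapley rewards attain this boundary for every monotone task, and pot splitting attains it for threshold tasks. Without public value, robustness multiplies the required budget by at most $e$, and by exactly $e$ in the limit of large quorums.

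\paragraph{Future work.}
We leave open the gap between $L$ and $U$ for fixed cohorts, the boundary case $R=R^*$, and the best guarantee above $R^*$ for general tasks of finite size. Our lower bounds rely on the absence of communication before commitment and of net subsidies on failure. Unreliable communication and reserves carried between rounds are natural ways to relax these two assumptions.

\appendix
\section{Proofs of the Results}
\label{app:proofs}

Integrals with respect to $t$ run over $(0,\infty)$ unless stated otherwise, and $\ln^+x:=\ln\max\{x,1\}$.

\subsection{Aggregate gains}

\begin{proof}[Lemma~\ref{lem:gain}]
By Dickson's lemma, $S$ has finitely many minimal successful vectors. Let $K_0$ bound their coordinates. A vote of role $h$ is not pivotal when $x_h>K_0$, and no vote is pivotal on failure. Hence $\piv\leq dK_0S$, and $y$ is bounded. Differentiating the Poisson probabilities gives
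\begin{equation}\label{eq:dY}
\partial_hY(\lambda)=\E[y(X+\one_h)-y(X)],
\end{equation}
which is bounded and continuous. Also $S(0)=0$, so $D(0)=0$.

For $z\in Z$, the difference $P(Z)-P(Z-z)$ is the probability that $z$ casts a pivotal vote. Summing over $z$ and using \eqref{eq:budget} gives
\begin{equation}\label{eq:profile}
\sum_{z\in Z}g(z,Z-z)\leq\E[y(X)\mid Z]-\sum_{z\in Z}\cost(z).
\end{equation}
Almost surely $\sum_zn_z(\omega)<\infty$. Fix such a state. A Poisson variable $N$ with mean $a$ satisfies $\E[Nf(N-1)]=a\,\E f(N)$ whenever $f$ is bounded below. Applied to each multiplicity, this shows that the left side of \eqref{eq:profile} has expectation $\sum_zn_zG_z$. The expected cost of all commitments is $c\cdot\lambda$, which proves \eqref{eq:gain}. Under complete information, \eqref{eq:eq} makes the left side of \eqref{eq:gain} zero.
\qed
\end{proof}

\subsection{The critical budget}

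\begin{proof}[Proposition~\ref{prop:shapley}]
\emph{The potential.} Regard $\Psi$ as a function on $\mathbb R_+^{d\times W}$. Its partial derivatives
\[
\partial_{h,w}\Psi(m)=\int e^{-wt}\big[\partial_hY(\lambda^m(t))-c_h\big]\,dt
\]
are bounded and continuous. Since $Y(\lambda)\leq(\sup y)\min\{1,|\lambda|\}$ and $|\lambda^m(t)|\leq|m|e^{-t\min W}$, we have $\int Y(\lambda^m)\,dt=O(1+\ln^+|m|)$. The cost term in $\Psi$ is $\sum_{h,w}c_hm_{h,w}/w$. Thus there are constants $a_0,a_1>0$ with
\begin{equation}\label{eq:coercive}
\Psi(m)\leq a_0-a_1|m|.
\end{equation}
In particular, $A_W$ is nonempty and compact.

Suppose the numbers of voters with each role and weight are independent Poisson variables with means $m_{h,w}$. The numbers alive at time $t$ are then independent Poisson variables with mean vector $\lambda^m(t)$. The last term of \eqref{eq:shapley} cancels a voter's pivotal public value. By \eqref{eq:dY}, an additional contributor with role $h$ and weight $w$ therefore gains
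\begin{equation}\label{eq:potential}
q_h\Big[\int we^{-wt}\,\partial_hY(\lambda^m(t))\,dt-c_h\Big]=q_hw\,\partial_{h,w}\Psi(m).
\end{equation}

\emph{An equilibrium.} Fix an environment and consider strategies without bare registration. For a nonfaulty type $\tau$ of role $h$, let $\xi_{\tau,w}$ be $q_h$ times its rate of commitment with weight $w$. The voter means in state $\omega$ are
\[
m_{h,w}(\omega)=\sum_{\tau\text{ nonfaulty, of role }h}\xi_{\tau,w}\,\ell_\tau(\omega).
\]
We maximize $V(\xi):=\E\,\Psi(m(\omega))$ over $\xi\geq0$ with $\sum_{\tau,w}\mu_\tau\xi_{\tau,w}<\infty$.

By \eqref{eq:coercive}, this sum is bounded along a maximizing sequence. Pass to a subsequence that converges in every coordinate. Its limit is feasible by Fatou's lemma. Write $\xi_{\tau,w}\ell_\tau=(\mu_\tau\xi_{\tau,w})(\ell_\tau/\mu_\tau)$. For each $\omega$, condition \eqref{eq:tail} makes the tails of the series for $m_{h,w}(\omega)$ uniformly small along the sequence. So $m(\omega)$ converges to its value at the limit. Since $\Psi$ is continuous and bounded above, the reverse Fatou lemma shows that the limit maximizes $V$.

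The gradient of $\Psi$ is bounded, so we may differentiate $V$ in each coordinate. At the maximizer, $\E[\ell_\tau\,\partial_{h,w}\Psi(m(\omega))]\leq0$, with equality when $\xi_{\tau,w}>0$. By \eqref{eq:potential}, this is \eqref{eq:eq} for commitments. Bare registration gains $-\alpha_h<0$. The maximizer is therefore an equilibrium.

\emph{Its success probability.} Fix $m^*\in A_W$ and let the fault rate be at most $\varepsilon$. Setting $\xi_{\tau,w}=m^*_{h,w}$ for all nonfaulty types gives voter means whose expected $\ell_1$ distance from $m^*$ is at most $\varepsilon|m^*|$. Since $\Psi$ is Lipschitz, the maximizer of $V$ satisfies
\[
\E\big[\Psi(m^*)-\Psi(m(\omega))\big]=O(\varepsilon),
\]
with a constant independent of the environment. The integrand is nonnegative. By continuity and \eqref{eq:coercive}, it is bounded away from zero outside any given neighborhood of $A_W$. Hence $m(\omega)$ lies in that neighborhood with probability $1-O(\varepsilon)$. The success probability is $\E\,F(\lambda^{m(\omega)}(0))$, and continuity of $F$ completes the proof.
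\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:main}]
The function $\rho$ is finite because $Y$ is Lipschitz and $Y(0)=0$. It is positive for $R>0$ and tends to infinity with $R$. It is also strictly increasing. Indeed, if $R+vK>0$, raising the budget from $R$ to $R'$ multiplies $y$ by at least $(R'+vK)/(R+vK)$, and otherwise $\rho(R)=0$. Consequently $\rho(R)>1$ for $R>R^*$, and $\rho(R)<1$ for $R<R^*$.

\emph{Part (a).} Some weight profile has $\Psi>0$. Let $W$ be its set of weights, so that $\Psi>0$ on $A_W$. If $F(\lambda^m(0))=0$, then $F$ vanishes along the whole decay path, and so does $Y\leq(R+vK)F$. This gives $\Psi(m)\leq0$. Thus $F(\lambda^m(0))$ is positive on the compact set $A_W$, and Proposition~\ref{prop:shapley} applies.

\emph{Part (b): choice of environment.} Let $\Lambda$ be a Lipschitz constant of $D$ for the norm $\sum_hc_h|\lambda_h|$. Choose $\eta\in(0,1)$ with $\Lambda\eta<1-\rho(R)$. For $j\geq1$ and $s,\delta\in(0,1]$, use the coordinate $t=\theta^{1+\delta}$ and define
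\[
w_j:=j^{1+\delta},\qquad
\varphi_j(t):=\begin{cases}(j\theta)^s(1-\theta)^j,&t<1,\\0,&t\geq1.\end{cases}
\]
Substituting $u=w_jt$ and writing $x=u^{1/(1+\delta)}=j\theta$ gives
\[
w_j\int|\varphi_j(t)-e^{-w_jt}|\,dt=\int_0^\infty\Big|x^s\big((1-x/j)^+\big)^j-e^{-u}\Big|\,du .
\]
As $(s,\delta,1/j)\to0$, the integrand tends to zero pointwise. It is dominated by $(2+u)e^{1-\sqrt u}+e^{-u}$. Hence we can fix $s\in(0,1]$ and $J\geq1$ so that
\begin{equation}\label{eq:close}
\int|\varphi_j(t)-e^{-w_jt}|\,dt\leq\eta/w_j\qquad\text{for all }j\geq J\text{ and }0<\delta\leq s.
\end{equation}
Take the environment \eqref{eq:env} with these $s$ and $J$. Since $\gamma_j\leq1$, its fault rate is at most $J\,\E\,\theta^s=J\delta/(\delta+s)$. Choose $\delta\leq s$ to make this at most $\varepsilon$. Condition \eqref{eq:tail} holds because $\mu_j\geq\gamma_j\delta/((j+1)(j+2))$, whereas $\ell_j(\theta)/\gamma_j$ decays exponentially in $j$. None of these choices depends on a mechanism.

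\emph{Eliminating the mechanism.} Fix any mechanism with budget $R$ and any equilibrium. Suppose a type with signal $j$ uses entry $z$ at a positive rate. Signal $j+1$ of the same role is nonfaulty, so \eqref{eq:eq} gives
\[
\E[\theta^s(1-\theta)^jG_z]=0,\qquad \E[\theta^s(1-\theta)^{j+1}G_z]\leq0 .
\]
Both integrands are integrable because $G_z$ is bounded below. Subtraction yields $\E[\theta\,\ell_jG_z]\geq0$. Multiply by the entry rate and sum over types and entries. The gains have a common lower bound and the expected number of entrants is finite, so Tonelli's theorem permits the interchange. We obtain
\begin{equation}\label{eq:tilt}
\E\Big[\theta\sum_zn_z(\theta)G_z(\theta)\Big]\geq0 .
\end{equation}
By Lemma~\ref{lem:gain}, $\int_0^1\theta^\delta D(\lambda(\theta))\,d\theta\geq0$. Now view $\lambda$ as a function of $t$, extended by zero for $t\geq1$. The last inequality becomes
\begin{equation}\label{eq:breakeven}
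\int D(\lambda(t))\,dt\geq0 .
\end{equation}

\emph{Comparison with a decay path.} Each $\ell_j$ is a positive multiple of $\varphi_j$. So there are coefficients $m_{h,j}\geq0$ with $\lambda_h(t)=\sum_{j\geq J}m_{h,j}\varphi_j(t)$. Put
\[
\bar\lambda_h(t):=\sum_{j\geq J}m_{h,j}e^{-w_jt},\qquad I:=\int c\cdot\bar\lambda\,dt=\sum_{h,j}\frac{c_hm_{h,j}}{w_j}.
\]
By \eqref{eq:close}, $(1-\eta)I\leq\int c\cdot\lambda\,dt$. This is finite because the expected number of entrants is finite. The finite truncations of $\bar\lambda$ are decay paths and converge to it in $L^1$. Since $D$ is Lipschitz, \eqref{eq:rho} gives $\int D(\bar\lambda)\,dt\leq(\rho(R)-1)I$. Using \eqref{eq:close} again,
\[
\int D(\lambda)\,dt\leq\int D(\bar\lambda)\,dt+\Lambda\eta I\leq\big(\rho(R)-1+\Lambda\eta\big)I .
\]
The coefficient is negative, so \eqref{eq:breakeven} forces $I=0$. Hence nobody commits. Now \eqref{eq:gain}, \eqref{eq:tilt}, and $\alpha_h>0$ exclude bare registration.

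Finally, all-abstention is an equilibrium. Letting a single mass tend to zero in \eqref{eq:rho} shows that $y(\one_h)/c_h\leq\rho(R)<1$. By \eqref{eq:profile}, a lone contributor gains at most $q_h(y(\one_h)-c_h)<0$, and a lone bare registrant gains at most $-\alpha_h$.
\qed
\end{proof}

\subsection{The price of robustness}

\begin{proof}[Theorem~\ref{thm:price}]
Since $v=0$, we have $Y=RF$ and $\rho(R)=R/R^*$.

\emph{Part (a).} Complete information has fault rate zero, so Theorem~\ref{thm:main}(a) gives $\RN\leq R^*$. Conversely, suppose budget $R$ supports a complete-information equilibrium with vote means $\lambda$ and $F(\lambda)>0$. Lemma~\ref{lem:gain} gives $RF(\lambda)\geq c\cdot\lambda>0$. The decay path $e^{1-t}\lambda$ has total cost $e\,c\cdot\lambda$. Its success probability is at least $F(\lambda)$ for $t\leq1$. Hence $\rho(R)\geq1/e$, which means $R^*\leq eR$.

\emph{Part (b): lower bounds.} Success requires $c\cdot X\geq Q$. This variable has mean $c\cdot\lambda$ and variance at most $\bar c\,(c\cdot\lambda)$, where $\bar c:=\max_hc_h$. Markov's inequality gives $F(\lambda)\leq c\cdot\lambda/Q$, so $\RN\geq Q$. For $\eta\in(0,1)$, Chebyshev's inequality gives
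\begin{equation}\label{eq:cheb}
F(\lambda)\leq\frac{\bar c\,(c\cdot\lambda)}{\eta^2Q^2}\qquad\text{whenever }c\cdot\lambda\leq(1-\eta)Q .
\end{equation}
For a weight profile $m$, put $f(t):=c\cdot\lambda^m(t)$ and $I:=\int f\,dt$. Summing $te^{-wt}\leq1/(ew)$ over the terms of $f$ gives $tf(t)\leq I/e$. So $f$ exceeds $(1-\eta)Q$ for a time of at most $I/(e(1-\eta)Q)$. Bounding $F$ by one during that time, and by \eqref{eq:cheb} afterwards, yields
\[
\frac1{R^*}\leq\frac1{e(1-\eta)Q}+\frac{\bar c}{\eta^2Q^2}.
\]
Letting $Q\to\infty$ and then $\eta\to0$ gives $\liminf R^*/Q\geq e$.

\emph{Part (b): upper bounds.} Let $x$ be a cheapest quorum and put $\lambda^\circ_h:=x_h+Q^{2/3}$. Each $\lambda^\circ_h$ is $O(Q)$. By Chebyshev's inequality, $F(\lambda^\circ)\to1$, and $c\cdot X/Q\to1$ in probability under these means.

Let $R=bQ$ with $b>1$. On success, pay each voter of role $h$ the amount $\zeta_hRc_h/(c\cdot X)$, where $\zeta_h\in[0,1]$, and pay nothing else. This respects the budget. Against vote means $\lambda^\circ$, an additional voter expects
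\[
\zeta_hc_h\,\E\Big[\frac{R\,S(X+\one_h)}{c\cdot X+c_h}\Big].
\]
By Fatou's lemma, the expectation has lower limit at least $b$. For large $Q$ we can therefore choose each $\zeta_h$ to make the displayed amount equal to $c_h$. Commitment then breaks even in every role, and bare registration loses, so $\lambda^\circ$ arises in equilibrium. Thus $\RN/Q\to1$. Part (a) and the lower bound now give $R^*/Q\to e$.

\emph{Part (c).} For $W=\{1\}$, the potential is $\Psi(m)=R\int F(e^{-t}m)\,dt-c\cdot m$. Put $\phi(u):=u\ln^+u-u$. Then
\[
\Psi(b\lambda^\circ)\geq RF(\lambda^\circ)\ln b-b\,c\cdot\lambda^\circ=(\phi(b)-o(1))\,Q .
\]
Let $m$ be any maximizer and put $p:=F(m)$. The first-order conditions give $0=m\cdot\nabla\Psi(m)=D(m)$, so $c\cdot m=bpQ$. Bound $F(e^{-t}m)$ by $p$ while $e^{-t}c\cdot m>(1-\eta)Q$, and by \eqref{eq:cheb} afterwards. This gives
\[
\frac{\Psi(m)}Q\leq bp\,\ln^+\frac{bp}{1-\eta}-bp+\frac{b\bar c}{\eta^2Q}.
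\]
Every limit point $p_\infty$ of such values $p$ therefore satisfies $\phi(bp_\infty)\geq\phi(b)>0$. The function $\phi$ is positive only on $(e,\infty)$ and is strictly increasing there. Hence $p_\infty=1$, and Proposition~\ref{prop:shapley} applies.
\qed
\end{proof}

\subsection{Threshold tasks}

\begin{proof}[Theorem~\ref{thm:threshold}]
Here $\piv(x)$ equals $k$ when $|x|=k$ and is zero otherwise. Since $k\Pr[\mathrm{Poisson}(u)=k]=uF_k'(u)$, we have $Y(\lambda)=Y_k(|\lambda|)$, where
\[
Y_k(u):=RF_k(u)+vuF_k'(u),\qquad \int_0^u\frac{Y_k(x)}x\,dx=RH_k(u)+vF_k(u).
\]

\emph{The critical budget.} Put $\rho_1:=\sup_{u>0}(RH_k(u)+vF_k(u))/(\underline c\,u)$. Profiles with one weight and one cheapest role show that $\rho(R)\geq\rho_1$.

For the converse, fix $m\neq0$ and let $f(t):=|\lambda^m(t)|$. As a positive combination of exponentials, $f$ is log-convex and strictly decreases to zero. So $-f/f'$ is nondecreasing in $t$. Define $T$ on $(0,f(0)]$ by $T(f(t)):=-f(t)/f'(t)$. It is nonincreasing, and the substitution $u=f(t)$ gives
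\[
\int Y_k(f(t))\,dt=\int_0^{f(0)}\frac{Y_k(u)}u\,T(u)\,du,\qquad \int f(t)\,dt=\int_0^{f(0)}T(u)\,du .
\]
For each $a>0$, the set $\{T>a\}$ is an interval from $0$ to some $u(a)\geq0$. Writing $T$ as the integral of the indicators of these sets, we obtain
\begin{align*}
\int Y_k(f)\,dt&=\int_0^\infty\big[RH_k(u(a))+vF_k(u(a))\big]\,da\\
&\leq\rho_1\underline c\int_0^\infty u(a)\,da=\rho_1\underline c\int f\,dt\leq\rho_1\int c\cdot\lambda^m\,dt .
\end{align*}
Thus $\rho(R)=\rho_1$, which gives \eqref{eq:Rstar}.

\emph{The guarantee of pot splitting.} Let $R>R^*$ and put $\psi(u):=RH_k(u)+vF_k(u)-\underline c\,u$. Then $\psi(0)=0<\sup\psi$. Moreover, $e^u\psi'(u)=\sum_{j\geq0}a_ju^j/j!$, where
\[
a_j=\begin{cases}-\underline c,&j\leq k-2,\\ R/k+v-\underline c,&j=k-1,\\ R/(j+1)-\underline c,&j\geq k.\end{cases}
\]
These coefficients change sign at most twice. Descartes' rule of signs, which holds for entire power series, shows that $\psi'$ has at most two positive zeros. It is negative near zero and near infinity, and positive somewhere. So it has exactly two positive zeros, and the larger is the unique maximizer of $\psi$. Since $u\psi'(u)=Y_k(u)-\underline c\,u$, that zero is $u_R$.

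Under $\Sh_{\{1\}}$ all voters are symmetric, and their payments sum to $R\,S(X)$. Their expected payments are therefore those of pot splitting. The potential is
\[
\Psi(m)=\psi(|m|)-\sum_h(c_h-\underline c)\,m_h ,
\]
so every maximizer has $|m|=u_R$. By Proposition~\ref{prop:shapley}, pot splitting has guarantee at least $F_k(u_R)$.

\emph{Optimality.} In a complete-information equilibrium of any mechanism with budget $R$, Lemma~\ref{lem:gain} gives $0\leq D(\lambda)\leq|\lambda|\,\psi'(|\lambda|)$. Hence $|\lambda|\leq u_R$, and the guarantee is at most $F_k(u_R)$.

\emph{Bounds for $v=0$.} Let $N\sim\mathrm{Poisson}(u)$. Then $H_k(u)=\E\sum_{j=k}^N1/j$, because both sides vanish at zero and have derivative $F_k(u)/u$. Comparison with integrals gives
\[
\ln\frac{N+1}k\leq\sum_{j=k}^N\frac1j\leq\ln^+\frac N{k-1}\leq\frac N{e(k-1)}.
\]
By Jensen's inequality, $\E\ln(N+1)\geq-\ln\E[1/(N+1)]\geq\ln u$. Therefore $\ln(u/k)\leq H_k(u)\leq u/(e(k-1))$. In \eqref{eq:Rstar}, the second bound gives $R^*\geq e(k-1)\underline c$. The first, at $u=ek$, gives $R^*\leq ek\underline c$.
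\qed
\end{proof}

\subsection{Fixed cohorts}

Write $c_0:=\alpha+\beta$, and let $X_l\sim\mathrm{Binomial}(l,q)$ be the number of votes from $l$ contributors.

\begin{proof}[Theorem~\ref{thm:cohort}]
\emph{Part (a).} Under pot splitting, bare registration is strictly dominated. Define
\[
\Pi(l):=R\,\E\sum_{j=k}^{X_l}\frac1j-c_0l .
\]
The increment $\Pi(l)-\Pi(l-1)$ is the payoff of one of $l$ contributors. By symmetry it equals $R\Pr[X_l\geq k]/l-c_0$. Thus $\Pi$ is an exact potential for the choice between abstention and commitment.

Fix an environment with fault rate $\varepsilon$. The commitment probabilities of nonfaulty types form a compact product of intervals. The expected potential is continuous on it by dominated convergence, and any maximizer is an equilibrium. Let $l^*$ maximize $\Pi$. The strategy in which $l^*$ designated users commit unless faulty attains $\max\Pi$ with probability at least $1-n\varepsilon$. Since $\Pi$ takes finitely many values, the number of contributors in the maximizing equilibrium also maximizes $\Pi$ with probability $1-O_n(\varepsilon)$.

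The harmonic sum in $\Pi$ differs from $\ln^+(X_l/k)$ by at most $1/k$. Also $\ln^+$ is Lipschitz and $\E|X_l-lq|\leq\sqrt n$. Uniformly in $l\leq n$, therefore,
\[
\frac{\Pi(l)}{nc_0}=b\ln^+\frac{l/n}\kappa-\frac ln+o(1).
\]
For $b>U(\kappa)$, the function $b\ln^+(x/\kappa)-x$ is positive at $x=\min\{b,1\}>\kappa$, and this point is its unique maximizer on $[0,1]$. So all maximizers of $\Pi$ satisfy $l/n\to\min\{b,1\}$, and their success probabilities tend to one. If $b>1$, the increments of $\Pi$ are positive for large $n$ and $l/n$ near one. The unique maximizer is then $l=n$.

\emph{Part (b): choice of environment.} Fix $b'$ with $b<b'<L(\kappa)$. By the definition of $L$ and dominated convergence, there are $\nu>0$, $\kappa'\in(0,\kappa)$, and $\delta_0\in(0,1]$ such that
\[
\nu\kappa'-\int_0^\infty(\nu e^{-x}-x^{-2-\delta})^+\,dx\geq b'\qquad\text{for all }0<\delta\leq\delta_0 .
\]
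For $a\in[0,1]$ we have $ax^{-2-\delta}\geq\nu ae^{-x}-(\nu e^{-x}-x^{-2-\delta})^+$. For these $\delta$, every measurable $a:(0,\infty)\to[0,1]$ thus satisfies
\begin{equation}\label{eq:dual}
\int_0^\infty a(x)e^{-x}\,dx\geq\kappa'\quad\Longrightarrow\quad\int_0^\infty a(x)x^{-2-\delta}\,dx\geq b'.
\end{equation}
Choose $J\geq2$ so that $\chi:=((J+3)/(J-1))^3$ satisfies $b\chi<b'$. Use \eqref{eq:env} with $s=1$, so that signals are conditionally independent with $\ell_j(\theta)=\theta(1-\theta)^j$. Signals below $J$ are faulty. Taking $\delta=\min\{\delta_0,\varepsilon/J\}$ makes the fault rate at most $\varepsilon$.

\emph{Telescoping the rents.} Fix a mechanism, an equilibrium, and a user. Payoffs are bounded, because payments are bounded below and their sum is bounded above. Let $G_j(\theta)$ be the expected payoff in state $\theta$ of the mixed action that this user takes at signal $j$. Put $V_j:=\E[\ell_jG_j]$. For $j\geq J$, the option to abstain gives $V_j\geq0$. The option of type $j+1$ to copy type $j$ gives
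\[
V_{j+1}\geq\E[(1-\theta)\ell_jG_j]=V_j-\E[\theta\,\ell_jG_j].
\]
Since $V_j\to0$, summation yields $\E[\theta\sum_{j\geq J}\ell_jG_j]\geq V_J\geq0$.

Let $a_j\in[0,1]$ be the probability of commitment at signal $j$, averaged over users. Put $p(\theta):=\sum_{j\geq J}a_j\ell_j(\theta)$ and $I:=\int_0^1\theta^\delta p(\theta)\,d\theta$. Summing the last inequality over users, applying \eqref{eq:budget}, and dividing by $\delta nc_0$ gives
\begin{equation}\label{eq:cohort}
I\leq b\int_0^1\theta^\delta\Pr[\text{success}\mid\theta]\,d\theta .
\end{equation}

\emph{Bounding the successful states.} We have $\Gamma(2+\delta)\geq1$, and log-convexity gives $\Gamma(x+\delta)\leq x^\delta\Gamma(x)$. Hence
\[
I=\sum_ja_j\frac{\Gamma(2+\delta)\Gamma(j+1)}{\Gamma(j+3+\delta)}\geq\sum_j\frac{a_j}{(j+3)^{2+\delta}}\geq\frac1\chi\sum_j\frac{a_j}{(j-1)^{2+\delta}} .
\]
Suppose $p(\theta_0)\geq\kappa'$. Set $a(x):=a_j$ on $((j-1)\theta_0,j\theta_0]$ for $j\geq J$, and $a(x):=0$ elsewhere. Then $\int a(x)e^{-x}dx\geq\sum_ja_j\theta_0e^{-j\theta_0}\geq p(\theta_0)$. By \eqref{eq:dual},
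\[
b'\leq\theta_0^{-1-\delta}\sum_j\frac{a_j}{(j-1)^{2+\delta}}\leq\theta_0^{-1-\delta}\chi I .
\]
So the set $\{p\geq\kappa'\}$ has measure at most $\chi I/b'$ with respect to $\theta^\delta d\theta$.

Given $\theta$, the vote count is a sum of independent Bernoulli variables with total mean $nqp(\theta)$. Let $n$ be large enough that $k>nq\kappa'$. Where $p(\theta)<\kappa'$, Chebyshev's inequality bounds the success probability by $\eta_np(\theta)$, with $\eta_n:=nq/(k-nq\kappa')^2\to0$. Now \eqref{eq:cohort} gives
\[
I\leq(b\chi/b'+b\eta_n)\,I .
\]
The coefficient is below one for all large $n$, independently of $\varepsilon$ and the mechanism. Hence $I=0$, and nobody commits. Total payments are then nonpositive, while every user's equilibrium payoff is nonnegative. Since $\alpha>0$, nobody registers. All-abstention is an equilibrium because $k\geq2$ for large $n$, so \eqref{eq:budget} gives a lone entrant a nonpositive payment.

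\emph{Part (c).} Since $x^2e^{-x}\leq4/e^2$, the choice $\nu=e^2/4$ makes the integral in $L$ vanish. Thus $L(\kappa)\geq e^2\kappa/4$, which is the first claim for $\kappa\leq1/e$.

For $\kappa\geq1/e$, put $x_0:=\ln(1/\kappa)\leq1$ and $\nu:=e^{x_0}/x_0^2$. The integrand is positive exactly on $(x_0,x_1)$, where $x_1>2$ solves $x_1^2e^{-x_1}=x_0^2e^{-x_0}$. Evaluating the integral gives
\[
L(\kappa)\geq\frac1{x_0}-\frac1{x_1}+\frac1{x_1^2}\geq U(\kappa)-\frac14 .
\]
Here $U(\kappa)\geq1$, so $L(\kappa)\geq\frac34U(\kappa)\geq\frac e4U(\kappa)$.

For $\kappa=2/3$, we have $2.4663<1/x_0<2.4664$ and $x_0^2e^{-x_0}<0.110<5.65^2e^{-5.65}$. Hence $x_1>5.65$ and $1/x_1-1/x_1^2<0.146$. This gives $L(2/3)>2.32$.
\qed
\end{proof}

\begin{proof}[Corollary~\ref{cor:fragile}]
With fewer than $k$ contributors, the scheme pays nothing. With $l\geq k$ contributors, its expected outlay conditional on success is at most $nr_1+r_2\,\E[X_l\mid X_l\geq k]$, with equality at $l=n$. Binomial laws increase with $l$ in the likelihood-ratio order, so this expression is largest at $l=n$. The scheme therefore has budget $nc_0/\Pr[X_n\geq k]$, which is below $1.1\,nc_0$ for large $n$. For $\kappa\geq1/2$, Theorem~\ref{thm:cohort}(c) gives $L(\kappa)\geq1/\ln2-1/4>1.1$. Apply Theorem~\ref{thm:cohort}(b) with $b=1.1$.
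\qed
\end{proof}

\end{document}
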